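\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Consistency of Semimartingale PCA for Stochastic PDE]{A Short Proof of the Consistency of Semimartingale PCA for Stochastic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we give a short proof of the theorem of Ohashi and Simas on the estimation of the volatility and drift subspaces of a stochastic PDE with a finite-dimensional realization. The estimated factors are the image of the data under a uniformly bounded linear map, and by construction they satisfy three identities. The theorem follows by passing to the limit in these identities, path by path, along a subsequence. No asymptotic theory of factor models and no perturbation theory of eigenvectors is needed, and several of the original hypotheses, including the simplicity of the eigenvalues, are removed.

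An example shows that three clauses of the original statement have to be understood as they are in the original proof. We also obtain a consistent estimator of the quadratic variation operator in the Hilbert--Schmidt norm of the state space.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many models for the evolution of a curve, notably in the theory of interest rates, are stochastic partial differential equations whose solutions move in a finite-dimensional affine manifold $\phi_t+V$. Some directions of $V$ carry volatility. They form the range $\mathcal{Q}$ of the quadratic variation operator $Q_T$ of the solution. The other directions are reached only through the drift, so that an analysis of the realized covariation alone does not recover them.

Ohashi and Simas \cite{OS} proposed a two-step method to estimate a splitting $V=\mathcal{Q}\oplus\mathcal{N}$ from noisy high-frequency observations. Factors are first extracted by ordinary principal component analysis (PCA), and they are then rotated so that their realized covariation becomes diagonal. The main result of that article, \cite[Theorem 6.1]{OS}, is the consistency of this method. Its proof adapts the theory of Bai and Ng \cite{BN02} and Bai \cite{Bai} in order to find the number of factors and the limit of a rotation matrix (Lemmas 6.2--6.5 there). The error in the factors is split into four terms, and the squares and cross products of their increments are estimated in turn (Proposition 6.2). The convergence of the loadings (Proposition 6.3) is finally combined with a perturbation argument for kernels of matrices (Lemma 5.1 and Theorem 5.1).

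We know of no other proof of this theorem, but the theory of the first step has since been simplified. The closest work is that of Bai and Ng \cite{BN20,BN23}, who bound the four terms in matrix norm and identify the limit of the rotation when the eigenvalues are distinct. Barigozzi \cite{Bar} proceeds by means of Weyl's inequality and the Davis--Kahan theorem. These works concern discrete-time panels and do not address the second step. Schroers \cite{Sch} develops a limit theory for realized covariations of evolution equations, which is aimed at the volatility rather than at $\mathcal{N}$. Algebraically, the second step is the construction of maximum autocorrelation factors \cite{SG}, also known as linear slow feature analysis \cite{WS}; see \cite{HRS} for its consistency for time series of fixed dimension.

\subsection{Contributions}
We treat the two steps together, and we never show that the output of the first one converges. Let $Y$ be the true factors, normalized to be orthonormal in $L^2[0,T]$. The final estimated factors have the form
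$$
\hat Z_t=HY_t+K\varepsilon_t,
$$
where $\varepsilon$ is the noise, and the matrix $H$ and the linear map $K$ are bounded and do not depend on $t$. On a fixed path, let $U$ be any limit point of $H$. The components of $\hat Z$ are orthonormal, so $U$ is orthogonal. Their realized covariation is diagonal and ordered, so $U$ diagonalizes $[Y]_T$ in decreasing order. Every such $U$ produces the same two subspaces, and the theorem follows.

This removes the four-term expansion, the identification of the limiting rotation and the perturbation of eigenspaces. The only expectation to be computed is one second moment of the noise. Hypotheses (D4), (Q1), (Q2) and (Q3) of \cite{OS} are not used, and of (D3) we keep only one covariance bound. In particular, eigenvalues may be multiple and the noise may depend on the factors.

Several ingredients are borrowed. The expressions of the factors and of the loadings as linear images of the data are those used in \cite[Section 4]{BN20}, where our $H$ corresponds to the matrix $H_{NT,4}$. The use of Weyl's inequality and of a threshold on singular values is standard; see \cite[Remark 1]{Bar} and \cite{BN19}. Passing to the limit in the equations which define eigenvectors is a classical device, in the spirit of Anderson \cite{And}. What we add is the observation that, for the two-step estimator, boundedness of $K$ is all that has to be proved about the first step.

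The statement itself calls for some care. As printed, \cite[Theorem 6.1]{OS} does not specify the complement $\mathcal{N}$, and two of its assertions are false if their symbols are given the meaning fixed earlier in \cite{OS}. In all three places we adopt the meaning used in the proof given there. The details are in Remark \ref{reading}, and Section \ref{example} shows that the other readings fail. Part (iv) of Theorem \ref{main} is an additional conclusion, which repairs the assertion on the Hilbert--Schmidt norm.

\subsection{Organization of the paper}
Section \ref{prelim} describes the model, the estimators and the hypotheses, and it contains the estimate on the noise. Section \ref{estimation} proves the consistency theorem. Section \ref{example} is devoted to the example.

\section{Assumptions and Preliminary Estimates}\label{prelim}

\subsection{Notation}
As in \cite[Section 6.2]{OS}, $E$ is the Hilbert space of absolutely continuous functions $f:[a,b]\to\mathbb{R}$ with $f(a)=0$ and $\|f\|_E^2=\int_a^b|f'|^2dx<\infty$. With $\Gamma_x(u):=\min\{x,u\}-a$, we have
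\begin{equation}\label{rk}
f(x)=\langle f,\Gamma_x\rangle_E,\qquad 0\le\langle\Gamma_x,\Gamma_{x'}\rangle_E\le b-a .
\end{equation}
We write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle_E f$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{(2)}$ for the Hilbert--Schmidt norm of a matrix or of an operator on $E$. Elements of $E^d$ are columns of functions, on which matrices act in the usual way. The distance between subspaces $\mathcal{N}_1,\mathcal{N}_2\subset E$ with orthonormal bases $(f_j)_{j\le m_1}$ and $(g_k)_{k\le m_2}$ is
$$
D(\mathcal{N}_1,\mathcal{N}_2):=\Big(1-\frac{1}{\max\{m_1,m_2\}}\sum_{j,k}\langle f_j,g_k\rangle_E^2\Big)^{1/2},\qquad D(\{0\},\{0\}):=0 .
$$

The sampling points $t_1<\dots<t_{\bar n}$ in $[0,T]$ and $x_1<\dots<x_{\bar N}$ in $[a,b]$ are equally spaced, with steps $\rho=\rho(n)\to0$ and $\delta=\delta(N)\to0$, and they come within one step of the endpoints. Limits are taken as $n,N\to\infty$, and $\pto$ is convergence in probability. We set
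$$
\|f\|_N^2:=\delta\sum_{\ell=1}^{\bar N}f(x_\ell)^2,\qquad \Delta_iW:=W_{t_{i+1}}-W_{t_i};\quad 1\le i<\bar n .
$$

Apart from elementary linear algebra, the proof relies on three textbook facts.
\begin{itemize}
\item If $Z$ is a continuous semimartingale in $\mathbb{R}^d$, then $\sum_i\Delta_iZ\,\Delta_iZ^\top\pto[Z]_T$, its quadratic variation matrix \cite[Section IV.1]{RY}.
\item (Weyl's inequality) The $k$-th largest singular values of two matrices $M,M'$ of the same size differ by at most $\|M-M'\|_{(2)}$ \cite[Section 7.3]{HJ}.
\item A sequence of random variables tends to zero in probability if, and only if, every subsequence has a further subsequence which tends to zero a.s.
\end{itemize}

\subsection{The model and the estimators}
Let $r$ solve the stochastic PDE
$$
dr_t=\big(A(r_t)+F(r_t)\big)dt+\sum_{j=1}^m\sigma^j(r_t)\,dB^j_t;\quad r_0=h\in\operatorname{dom}(A),
$$
in $E$. Of Assumptions (A1--A2) of \cite{OS} we retain only the representation which they postulate, namely
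\begin{equation}\label{fdr}
r_t=\phi_t+Z_t^\top\lambda;\quad 0\le t\le T .
\end{equation}
Here $\lambda\in E^d$ is a basis of $V$, $d\ge1$, $Z$ is a continuous semimartingale in $\mathbb{R}^d$, and $\phi$ is a known curve in $E$ such that each $\phi_\cdot(u)$ has null quadratic variation. The operator $Q_T$ is given by $(Q_Tf)(u)=\langle Q_T(u,\cdot),f\rangle_E$, where
$$
Q_T(u,v):=[r(u),r(v)]_T=\lambda(u)^\top[Z]_T\lambda(v).
$$
We put $\mathcal{Q}:=\range Q_T$ and $p:=\dim\mathcal{Q}$. After subtraction of $\phi$, the observed curves are
$$
X_{t_i}=Z_{t_i}^\top\lambda+\varepsilon_{t_i};\quad 1\le i\le\bar n,
$$
where the $E$-valued noise $\varepsilon$ is allowed to depend on $(n,N)$.

Let us recall the estimators of \cite{OS}. Let $\mathbb{X}:=(X_{t_i}(x_\ell))_{i,\ell}$, let $s_1\ge s_2\ge\cdots$ be the singular values of $\sqrt{\rho\delta}\,\mathbb{X}$, and let $y^1,y^2,\ldots\in\mathbb{R}^{\bar n}$ be corresponding orthonormal eigenvectors of $\mathbb{X}\mathbb{X}^\top$. Given a penalty $q=q(n,N)>0$ and an integer $k_{\max}\ge d$, the estimator $\hat d$ minimizes over $1\le k\le k_{\max}$ the criterion
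\begin{equation}\label{pc}
PC(k):=\min_{g^1,\dots,g^k\in\mathbb{R}^{\bar N}}\rho\delta\,\Big\|\mathbb{X}-\sum_{j\le k}y^j(g^j)^\top\Big\|_{(2)}^2+kq=\sum_{j>k}s_j^2+kq .
\end{equation}
The factors and the loadings of the first step are
$$
\hat Y_{t_i}:=\rho^{-1/2}\big(y_i^1,\dots,y_i^{\hat d}\big)^\top,\qquad \hat\varphi:=\rho\sum_i\hat Y_{t_i}X_{t_i}\in E^{\hat d}.
$$
In the second step, $\hat{\mathcal{L}}$ is an orthogonal matrix whose rows are eigenvectors of $\sum_i\Delta_i\hat Y\,\Delta_i\hat Y^\top$ for its eigenvalues $\hat\theta_1\ge\dots\ge\hat\theta_{\hat d}$. In both steps any measurable choice of eigenvectors is allowed. By construction, $\hat Z:=\hat{\mathcal{L}}\hat Y$ and $\hat\psi:=\hat{\mathcal{L}}\hat\varphi$ satisfy
\begin{equation}\label{three}
\rho\sum_i\hat Z_{t_i}\hat Z_{t_i}^\top=I,\qquad
\sum_i\Delta_i\hat Z\,\Delta_i\hat Z^\top=\diag(\hat\theta_1,\dots,\hat\theta_{\hat d}),\qquad
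\hat\psi=\rho\sum_i\hat Z_{t_i}X_{t_i}.
\end{equation}
In particular, $[\hat Z^j]_T:=\sum_i(\Delta_i\hat Z^j)^2$ equals $\hat\theta_j$. Finally, given an integer-valued estimator $\hat p$ of $p$,
$$
\widehat{\mathcal{Q}}:=\spn\{\hat\psi_j;\ j\le\min(\hat p,\hat d)\},\qquad
\widehat{\mathcal{N}}:=\spn\{\hat\psi_j;\ \hat p<j\le\hat d\}.
$$

\subsection{Assumptions}
We work under the following conditions.

\medskip
\noindent\textbf{(C1)} The matrices $\Sigma_Z:=\int_0^TZ_tZ_t^\top dt$ and $\Sigma_\lambda:=\int_a^b\lambda(x)\lambda(x)^\top dx$ are positive definite a.s.

\medskip
\noindent\textbf{(C2)} There is a constant $C$ such that $\delta\sum_{\ell,\ell'}|\mathbb{E}\,\varepsilon_{t_i}(x_\ell)\varepsilon_{t_i}(x_{\ell'})|\le C$ for all $i,n,N$.

\medskip
\noindent\textbf{(C3)} $\sum_i\|\Delta_i\varepsilon\|_N^2\pto0$.

\medskip
\noindent\textbf{(C4)} $\max_i\|\varepsilon_{t_i}\|_E$ is bounded in probability, and
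$$
\rho\sum_{i<i'}|y^k_iy^k_{i'}|\,\|\varepsilon_{t_i}\|_E\|\varepsilon_{t_{i'}}\|_E\pto0;\quad 1\le k\le d .
$$

\noindent\textbf{(C5)} $q\to0$, $q/\sqrt\delta\to\infty$ and $\mathbb{P}\{\hat p=p\}\to1$.

\begin{remark}\label{hyp}
All these conditions hold in the setting of \cite[Theorem 6.1]{OS}. Condition (C1) is contained in (D1--D2), (C2) follows from the third item of (D3), (C3) follows from (Q4) by Markov's inequality, and (C4) is (Q5). The penalty of \cite[Lemma 6.5]{OS} satisfies $q\to0$ and $q\min\{\delta^{-1/2},\rho^{-1/2}\}\to\infty$. There, as here, $\hat p$ is an arbitrary consistent estimator of $p$, which is taken as given.
\end{remark}

\subsection{Analysis of the noise}
Let us define
$$
\eta^2:=\rho\sum_i\|\varepsilon_{t_i}\|_N^2,\qquad e_k:=\sqrt\rho\sum_iy_i^k\varepsilon_{t_i}\in E;\quad 1\le k\le d,
$$
and let us collect everything which has to be small in the single random variable
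$$
\beta_{n,N}:=\frac{\eta^2}{q}+\sum_{k=1}^d\|e_k\|_E+\sum_i\|\Delta_i\varepsilon\|_N^2+\Big\|\sum_i\Delta_iZ\,\Delta_iZ^\top-[Z]_T\Big\|_{(2)}+|\hat p-p| .
$$

\begin{lemma}\label{noise}
If \textbf{(C2--C5)} hold, then $\beta_{n,N}\pto0$.
\end{lemma}

\begin{proof}
Only the first two terms require an argument. Put $w_i:=\delta\sum_\ell\varepsilon_{t_i}(x_\ell)\Gamma_{x_\ell}$. By (\ref{rk}) and (C2),
\begin{equation}\label{interp}
\|\varepsilon_{t_i}\|_N^2=\langle\varepsilon_{t_i},w_i\rangle_E,\qquad \mathbb{E}\|w_i\|_E^2\le(b-a)C\delta .
\end{equation}
Hence $\eta^2\le\max_i\|\varepsilon_{t_i}\|_E\cdot\rho\sum_i\|w_i\|_E=O_{\mathbb{P}}(\sqrt\delta)$, and $\eta^2/q\pto0$ by (C5). Next, since $|y^k|=1$, the triangle inequality and (C4) give
\[
\|e_k\|_E^2\le\rho\max_i\|\varepsilon_{t_i}\|_E^2+2\rho\sum_{i<i'}|y^k_iy^k_{i'}|\,\|\varepsilon_{t_i}\|_E\|\varepsilon_{t_{i'}}\|_E\pto0 .\qedhere
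\]
\end{proof}

\begin{remark}
The hypotheses of \cite{OS} therefore describe a small noise. If $\varepsilon$ does not depend on $(n,N)$, then letting $N\to\infty$ in (\ref{interp}) even gives $\varepsilon_t=0$ a.s.\ at every sampling time. We make no use of this degeneracy. Conditions (C2--C4) hold, for instance, for $\varepsilon=\sqrt\delta\,\zeta$, where $\zeta$ is any $E$-valued process which is uniformly bounded and uniformly Lipschitz in time.
\end{remark}

\section{Estimation of the Invariant Manifold}\label{estimation}

Conditions \textbf{(C1--C5)} are assumed in the whole of this section.

\subsection{Identification of the spaces $(\mathcal{Q},\mathcal{N})$}
Let $\mathcal{A}$ be any random matrix with $\mathcal{A}\Sigma_Z\mathcal{A}^\top=I$, for example $\Sigma_Z^{-1/2}$. We set
$$
Y:=\mathcal{A}Z,\qquad \xi:=(\mathcal{A}^{-1})^\top\lambda,\qquad [Y]_T:=\mathcal{A}[Z]_T\mathcal{A}^\top,
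$$
and we denote by $\theta_1\ge\dots\ge\theta_d\ge0$ the eigenvalues of $[Y]_T$. Then $\xi$ is a basis of $V$ and
\begin{equation}\label{white}
X_{t_i}=Y_{t_i}^\top\xi+\varepsilon_{t_i},\qquad \int_0^TY_tY_t^\top dt=I,\qquad Q_T=\sum_{j,k}([Y]_T)_{jk}\,\xi_j\otimes\xi_k .
\end{equation}
The drift space and the norm of $Q_T$ relative to the basis $\xi$ are defined by
\begin{equation}\label{defN}
\mathcal{N}:=\{v^\top\xi;\ v\in\ker[Y]_T\},\qquad \|Q_T\|_V^2:=\|[Y]_T\|_{(2)}^2=\sum_{j=1}^d\theta_j^2 .
\end{equation}
Thus $\|Q_T\|_V$ is the Hilbert--Schmidt norm of the kernel $Q_T(u,v)$ when $V$ carries the inner product for which $\xi$ is orthonormal.

\begin{lemma}\label{split}
Almost surely, $\mathcal{Q}=\{v^\top\xi;\ v\in\range[Y]_T\}$. Consequently, $[Y]_T$ has rank $p$ and $V=\mathcal{Q}\oplus\mathcal{N}$. Moreover, for every choice of $\mathcal{A}$,
\begin{equation}\label{intrinsic}
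\mathcal{N}=\{u^\top\Sigma_Z\lambda;\ u\in\ker[Z]_T\},\qquad \|Q_T\|_V^2=\tr\big((\Sigma_Z^{-1}[Z]_T)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The $\xi_k$ are linearly independent, so $f\mapsto(\langle\xi_k,f\rangle_E)_{k\le d}$ maps $E$ onto $\mathbb{R}^d$, and (\ref{white}) gives the formula for $\mathcal{Q}$. The range and the kernel of the symmetric matrix $[Y]_T$ are complementary, which gives the splitting. Lastly, (\ref{intrinsic}) follows from $\ker[Y]_T=(\mathcal{A}^{-1})^\top\ker[Z]_T$ and $\mathcal{A}^\top\mathcal{A}=\Sigma_Z^{-1}$.
\end{proof}

\subsection{Estimating the dimension}
The next two results are deterministic statements about a single outcome.

\begin{definition}
Fix $\omega$ such that $Z(\omega)$ is continuous and $\Sigma_Z(\omega)$ is positive definite. A sequence of pairs $(n,N)$ with $n,N\to\infty$ is \textbf{regular} for $\omega$ if $\beta_{n,N}(\omega)\to0$ along it.
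\end{definition}

\begin{lemma}\label{dimension}
Along a regular sequence, $\liminf s_d>0$ and eventually $\hat d=d$.
\end{lemma}

\begin{proof}
Let $\mathbb{Z}$ and $\Lambda$ be the matrices with rows $Z_{t_i}^\top$ and $\lambda(x_\ell)^\top$. The Riemann sums $\rho\mathbb{Z}^\top\mathbb{Z}$ and $\delta\Lambda^\top\Lambda$ tend to $\Sigma_Z$ and $\Sigma_\lambda$, so both are eventually at least $cI$ for some $c>0$. The matrix $\sqrt{\rho\delta}\,\mathbb{Z}\Lambda^\top$ then has rank $d$, and its $d$-th singular value is at least $c$. Its distance to $\sqrt{\rho\delta}\,\mathbb{X}$ in the norm $\|\cdot\|_{(2)}$ is $\eta$. By Weyl's inequality, $s_d\ge c-\eta$ and $s_{d+1}\le\eta$.

Since $\eta^2/q\to0$ and $q\to0$, we get $\liminf s_d\ge c$ and, eventually, $s_{d+1}^2<q<s_d^2$. By (\ref{pc}), the difference $PC(k)-PC(k-1)=q-s_k^2$ is then negative for $k\le d$ and positive for $k>d$.
\end{proof}

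\subsection{Main results}
The following proposition is the heart of the proof.

\begin{proposition}\label{limit}
Every regular sequence has a subsequence along which
$$
\hat\theta_j\to\theta_j\quad(1\le j\le d),\qquad \hat\psi\to U\xi\ \text{ in }E^d,
$$
for some orthogonal matrix $U$ such that $U[Y]_TU^\top=\diag(\theta_1,\dots,\theta_d)$.
\end{proposition}

\begin{proof}
By Lemma \ref{dimension}, we may suppose that $\hat d=d$ and that $1/s_d$ is bounded. Let $v^1,\dots,v^d\in\mathbb{R}^{\bar N}$ be the orthonormal right singular vectors, so that $\sqrt{\rho\delta}\,\mathbb{X}v^k=s_ky^k$. Define $K:E\to\mathbb{R}^d$ by
$$
Kf:=\hat{\mathcal{L}}\,\Big(\frac{\sqrt\delta}{s_k}\sum_\ell v^k_\ell f(x_\ell)\Big)_{1\le k\le d}.
$$
Then $\hat Z_{t_i}=KX_{t_i}$, and $|Kf|\le\|f\|_N/s_d$ by Bessel's inequality. In particular, the $d\times d$ matrix $H$ with columns $K\xi_1,\dots,K\xi_d$ stays bounded. We pass to a subsequence along which $H$ converges, and we call the limit $U$.

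Regularity and (\ref{white}) give $\rho\sum_iY_{t_i}Y_{t_i}^\top\to I$ and $\sum_i\Delta_iY\,\Delta_iY^\top\to[Y]_T$. Therefore the remainder $R:=\hat Z-UY=(H-U)Y+K\varepsilon$ satisfies
\begin{align*}
\rho\sum_i|R_{t_i}|^2+\sum_i|\Delta_iR|^2
&\le2\|H-U\|_{(2)}^2\Big(\rho\sum_i|Y_{t_i}|^2+\sum_i|\Delta_iY|^2\Big)\\
&\quad+\frac{2}{s_d^2}\Big(\eta^2+\sum_i\|\Delta_i\varepsilon\|_N^2\Big)\longrightarrow0 .
\end{align*}
By the Cauchy--Schwarz inequality, we may thus replace $\hat Z$ by $UY$ when taking the limit of each of the matrix sums below. With $e=(e_1,\dots,e_d)^\top$, the three identities (\ref{three}) become
\begin{align*}
I&=\rho\sum_i\hat Z_{t_i}\hat Z_{t_i}^\top\longrightarrow UU^\top,\\
\diag(\hat\theta_1,\dots,\hat\theta_d)&=\sum_i\Delta_i\hat Z\,\Delta_i\hat Z^\top\longrightarrow U[Y]_TU^\top,\\
\hat\psi&=\Big(\rho\sum_i\hat Z_{t_i}Y_{t_i}^\top\Big)\xi+\hat{\mathcal{L}}e\longrightarrow U\xi ,
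\end{align*}
where $\hat{\mathcal{L}}e\to0$ because $\hat{\mathcal{L}}$ is orthogonal and $e\to0$ in $E^d$. The first line shows that $U$ is orthogonal. The second shows that $U[Y]_TU^\top$ is diagonal with nonincreasing entries, which must then be $\theta_1,\dots,\theta_d$.
\end{proof}

By Remark \ref{hyp}, the next theorem applies whenever the hypotheses of \cite[Theorem 6.1]{OS} hold. Parts (i)--(iii) are the conclusions of that theorem. A maximum over the empty set is taken to be zero.

\begin{theorem}\label{main}
Let $r$ have the representation (\ref{fdr}), and assume \textbf{(C1--C5)}. As $n,N\to\infty$, the following statements hold.
\begin{itemize}
\item[(i)] $V=\mathcal{Q}\oplus\mathcal{N}$ a.s.\ and $\max\{D(\widehat{\mathcal{Q}},\mathcal{Q}),D(\widehat{\mathcal{N}},\mathcal{N})\}\pto0$.
\item[(ii)] $[\hat Z^1]_T\ge\dots\ge[\hat Z^{\hat d}]_T$ a.s.\ and $\max_{\hat p<j\le\hat d}\,[\hat Z^j]_T\pto0$.
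\item[(iii)] $\sum_{j\le\hat d}\hat\theta_j^2\pto\|Q_T\|_V^2$.
\item[(iv)] $\big\|\sum_{j\le\hat d}\hat\theta_j\,\hat\psi_j\otimes\hat\psi_j-Q_T\big\|_{(2)}\pto0$. In particular,
$$\sum_{j,k\le\hat d}\hat\theta_j\hat\theta_k\langle\hat\psi_j,\hat\psi_k\rangle_E^2\pto\|Q_T\|_{(2)}^2 .$$
\end{itemize}
\end{theorem}

\begin{proof}
The splitting is in Lemma \ref{split}, and the ordering holds because $[\hat Z^j]_T=\hat\theta_j$. By Lemma \ref{noise}, every sequence of pairs $(n,N)$ tending to infinity has a subsequence which is regular for almost every $\omega$. It is thus enough to prove the limits for a fixed $\omega$ along a regular sequence. Subsequences of a regular sequence are regular, and the asserted limits do not depend on the subsequence. So we may assume that the conclusions of Proposition \ref{limit} hold, and also that $\hat d=d$ and $\hat p=p$.

The rows of $U$ are orthonormal eigenvectors of $[Y]_T$, and $\theta_j>0$ exactly when $j\le p$. Hence the first $p$ rows span the range of $[Y]_T$ and the others span its kernel. With $\psi:=U\xi$, Lemma \ref{split} and (\ref{defN}) show that $(\psi_j)_{j\le p}$ is a basis of $\mathcal{Q}$ and $(\psi_j)_{j>p}$ is a basis of $\mathcal{N}$. Now $\hat\psi_j\to\psi_j$, and Gram--Schmidt orthonormalization is continuous at linearly independent families. This gives (i).

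Statements (ii) and (iii) follow from $\hat\theta_j\to\theta_j$. Finally, $[Y]_T=U^\top\diag(\theta_1,\dots,\theta_d)U$ and (\ref{white}) yield $Q_T=\sum_j\theta_j\,\psi_j\otimes\psi_j$, which gives (iv).
\end{proof}

\begin{remark}\label{reading}
Let us match the conclusions with those of \cite[Theorem 6.1]{OS}. The proof there measures the distance between subspaces through an isometry, that is, by $D$. It uses the matrix $\mathcal{A}=\mathcal{C}^{-1/2}\Phi^\top\Sigma_\lambda^{1/2}$, where $\Phi\,\mathcal{C}\,\Phi^\top$ is the spectral decomposition of $\Sigma_\lambda^{1/2}\Sigma_Z\Sigma_\lambda^{1/2}$. This matrix satisfies $\mathcal{A}\Sigma_Z\mathcal{A}^\top=I$, so the pair $(Y,\xi)$ of \cite{OS} is one of ours.
\begin{itemize}
\item[(a)] The space $\mathcal{N}$ is introduced in \cite{OS} only as a complement of $\mathcal{Q}$ in $V$. The proof identifies it with $\ker[Y]_T$ in the basis $\xi$, as in (\ref{defN}).
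\item[(b)] The limit in (ii) is written $[\hat Z^j]_T\simeq0$ in \cite{OS}. By the definition of $\simeq$ in Section 5 there, this would mean $\mathbb{P}\{[\hat Z^j]_T\ne0\}\to0$. The proof takes it to mean convergence to zero in probability.
\item[(c)] The limit in (iii) is written $\|Q_T\|^2_{(2)}$ in \cite{OS}. The proof evaluates it in the basis $\xi$ as $\|[Y]_T\|_{(2)}^2$, which is our $\|Q_T\|_V^2$. The Hilbert--Schmidt norm on $E$ is the subject of (iv).
\end{itemize}
\end{remark}

\section{An Example}\label{example}

This section is not needed for Theorem \ref{main}. Its purpose is to show that the readings (a)--(c) of Remark \ref{reading} are forced, even under all the hypotheses of \cite{OS}.

\subsection{The model}
Let $\lambda_1,\lambda_2$ be orthonormal in $E$, let $c>0$, let $B$ be a real Brownian motion, and put $J_t:=\int_0^tB_sds$. The equation
$$
dr_t=\langle r_t,\lambda_1\rangle_E\,\lambda_2\,dt+c\lambda_1\,dB_t;\quad r_0=h,
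$$
has the solution $r_t=h+cB_t\lambda_1+(t\langle h,\lambda_1\rangle_E+cJ_t)\lambda_2$. It has an affine realization generated by $V=\spn\{\lambda_1,\lambda_2\}$, which is minimal because $(B_t,J_t)$ has a density for $t>0$. We take $h=0$, $\phi=0$, $\varepsilon=0$ and $Z=c(B,J)^\top$. Then $[Z]_T=\diag(c^2T,0)$ and $p=1$, and we take $\hat p=1$.

The paths of $B$ and $J$ are a.s.\ linearly independent, so $\Sigma_Z$ is positive definite. The hypotheses of \cite{OS} on the noise hold trivially. Condition (Q2), the boundedness of $\rho\sum_{i<i'}|y^k_iy^k_{i'}|$, holds because this quantity never exceeds $\rho\bar n$.

There remains (Q1), which asks that $\Sigma_\lambda\Sigma_Z$ have distinct eigenvalues a.s. This matrix is diagonalizable, so a double eigenvalue would make $\Sigma_Z$ a multiple of $\Sigma_\lambda^{-1}$. We would then have
\begin{equation}\label{double}
\int_0^TB_t^2dt=\alpha\int_0^TJ_t^2dt
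\end{equation}
for a constant $\alpha$ determined by $\Sigma_\lambda$. Let $g(t)=\sin(\nu t)$, with $\nu$ so large that $\int_0^Tg^2dt>\alpha\int_0^T(\int_0^tg\,ds)^2dt$. The Gaussian variable $G=\int_0^Tg'dB\big/\int_0^T(g')^2dt$ is independent of the process $B-Gg$. Given that process, (\ref{double}) is an equation of degree two in $G$, so it has probability zero.

\subsection{The three clauses}
\noindent\textbf{(a)} By (\ref{intrinsic}), $\mathcal{N}$ is spanned by $\frac12J_T^2\,\lambda_1+\big(\int_0^TJ_t^2dt\big)\lambda_2$. Limits in probability are unique, so $\widehat{\mathcal{N}}$ converges to no other complement of $\mathcal{Q}=\spn\{\lambda_1\}$. In particular, it does not converge to the orthogonal complement $\spn\{\lambda_2\}$.

\medskip
\noindent\textbf{(b)} On the event $\{\hat d=2\}$ we have $s_2^2\ge q>0$. Hence $y^1,y^2$ span the column space of $\mathbb{Z}$, and $\hat Z$ is an invertible linear image of $Z$ on the grid. The vectors $\Delta_1Z$ and $\Delta_2Z$ have a joint density, so they are a.s.\ linearly independent. It follows that $\hat\theta_2>0$ a.s.\ on this event. Thus $\mathbb{P}\{[\hat Z^2]_T\neq0\}\to1$, although $[\hat Z^2]_T\pto0$.

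\medskip
\noindent\textbf{(c)} Here $Q_T=c^2T\,\lambda_1\otimes\lambda_1$, whose squared Hilbert--Schmidt norm on $E$ is $c^4T^2$. By (\ref{intrinsic}), the limit of $\sum_j\hat\theta_j^2$ does not depend on $c$. Statement (iii) with the Hilbert--Schmidt norm on $E$ is therefore false for all but at most one value of $c$.

\end{document}
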